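# The Limits of Learned Rotations in Planar Factored Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored feature grid stores an axis-aligned square in one channel, but its squared error with $F$ channels is of order $1/F$ once the square is turned by $45^\circ$. Yi, Zeng, Buchanan and Ma proved this and proposed learning rotations of the grid. We determine how much rotations can gain on richer images, in a model with two dimensions, factors of unlimited resolution, a linear decoder, and squared loss over the plane.

(1) On mixtures of rotated rank-one images whose factors have the square's $L^2$ regularity, the worst-case error is $\Theta(F^{-2})$ when every channel may have its own rotation.

(2) For bounded, compactly supported images of bounded variation, we study the total nuclear norm needed to reach squared error $e^{-L}$. With $T\le\sqrt L$ rotations its worst-case value is $\Theta(L/\sqrt T)$. With unlimited rotations it is $O(\sqrt L)$, and we construct one staircase-shaped region, with only horizontal and vertical edges, that requires $\Omega(\sqrt L/\log^4L)$.

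## 1. Introduction

A square has a preferred coordinate frame, and a representation that finds this frame describes it exactly. Most shapes have no such frame. Their edges change direction from place to place, and a rough edge can also change direction as one zooms in.

The TILTED architecture of Yi et al. [1] equips a factored feature grid with several learned rotations. Its theory treats one square and one rotation, where alignment removes all error. In this work we ask what remains when there are many rotations, all chosen optimally. We keep the planar, linear-decoder setting of that theory and measure two resources: the number of channels, and the nuclear norm that motivates the method [1, 2]. We make three contributions.

**(1)** We prove a channel lower bound that allows any number of rotations and factors of any size. On a class of mixtures containing every rotated copy of the square in [1], rotations improve the worst-case squared error from $\Theta(F^{-1})$ to exactly $\Theta(F^{-2})$ (Theorem 1).

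**(2)** We find the value of a few rotations. On images of bounded variation at squared error $e^{-L}$, using $T\le\sqrt L$ rotations lowers the worst-case nuclear norm by a factor of order $\sqrt T$. Equally spaced rotations already achieve this (Theorem 2).

**(3)** We find where the gain stops. With unlimited rotations the same worst-case norm is $\sqrt L$, up to a factor $\log^4L$ (Theorem 3). The upper bound needs no smoothness of edges. The lower bound comes from a staircase whose apparent slope differs at every scale.

## 2. Related Work

### 2.1 Factored Neural Fields

TensoRF [3] and K-Planes [4] build feature volumes from axis-aligned factors. Yi et al. [1] prove the $1/F$ lower bound in one fixed frame. Later analyses of GA-Planes [5] and FUTON [6] relate such models to low-rank matrix and tensor approximation, again in one frame. We know of no published lower bound for these models that allows several learned frames. Singular values do not give one, since channels in different frames can cancel.

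TILT [2] aligns an image by minimizing its nuclear norm over transformations. The norm we study is the version of that objective for several frames. It also equals the least weight-decay penalty on the factors [7].

### 2.2 Approximation With Directional Atoms

Curvelets approximate images with $C^2$ edges to squared error $F^{-2}$, up to logarithms, using $F$ terms [8]. Our atoms contain two arbitrary functions, and our edges need only have finite length.

Our channel lower bound adapts Maiorov's method for ridge functions [9], which projects onto polynomials and counts sign patterns [12]. Gaussian weights were used for planar ridge approximation in [10]. The matching upper bound is Maurey's sampling argument applied to a residual, in the spirit of [11]. Our bound for equally spaced rotations uses the chord decomposition of Leighton and Shor [13] and Jones [14].

### 2.3 Curves and Tubes

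The link between projections and the kernel $1/|p-q|$ is classical [15]. Relatedly, sets of finite length can be covered by tubes of arbitrarily small total width [16]. Our $\sqrt L$ upper bound uses a quantitative form of this phenomenon.

Our staircase is a randomized Venetian blind, a construction that goes back to Besicovitch (see [18]). Controlling a random measure on all lines through a martingale and a net of lines follows Shmerkin and Suomala [17]. We need such control on a monotone graph, with a nearly optimal logarithmic loss.

## 3. Rotations Have Diminishing Returns

Let $\tau_\theta$ be rotation by $\theta$, and let $\|\cdot\|$ be the $L^2$ norm. A *channel* at angle $\theta$ is a function $g=(u\otimes v)\circ\tau_\theta$, where $u,v\in L^2(\mathbb R)$ are real and $(u\otimes v)(x,y)=u(x)v(y)$. The best error with $F$ channels at arbitrary angles is
$$e_F(f)=\inf\|f-g_1-\dots-g_F\|^2 .$$

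Call $u$ a *profile* if it is supported in $[-1,1]$ and $\|u(\cdot+h)-u\|^2\le2|h|$ for all $h$. The indicator of a subinterval is an example. Let $\mathcal M$ be the closed convex hull of the channels whose two factors are profiles. Its elements are mixtures of objects, each of rank one in its own frame. In one fixed frame, the worst-case error on $\mathcal M$ is $\Theta(1/F)$.

**Theorem 1** (informal version of Theorem A.1). *With arbitrary rotations, $\sup_{f\in\mathcal M}e_F(f)=\Theta(F^{-2})$.*

We next measure the size of the factors. For a set $\Theta$ of angles, define
$$W_\Theta(f,\varepsilon)=\inf\Big\{\sum_c\|g_c\|:\ \Big\|f-\sum_cg_c\Big\|^2\le\varepsilon\Big\},$$
where the infimum is over finite families of channels with angles in $\Theta$. This is the least sum of per-frame nuclear norms that achieves error $\varepsilon$. Put $W_T=\inf_{|\Theta|\le T}W_\Theta$ and $W_\infty=W_{\mathbb R}$, so that the rotations may depend on the image.

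Write $L=\log(1/\varepsilon)$, which is PSNR up to an affine change of units. Let $\mathcal B$ consist of the images supported in $[-2,2]^2$ with $|f|\le1$ and total variation at most $8$.

**Theorem 2** (informal version of Theorem A.2). *For small $\varepsilon$ and $1\le T\le\sqrt L$,*
$$\sup_{f\in\mathcal B}W_T(f,\varepsilon)=\Theta(L/\sqrt T).$$

With a fixed number of rotations, worst-case PSNR therefore grows linearly with the norm budget. Unlimited rotations make it grow quadratically, and essentially no faster.

**Theorem 3** (informal version of Theorem A.3). *For small $\varepsilon$, every $f\in\mathcal B$ has $W_\infty(f,\varepsilon)=O(\sqrt L)$. One binary image $f_\star\in\mathcal B$ has $W_\infty(f_\star,\varepsilon)=\Omega(\sqrt L/\log^4L)$ for all small $\varepsilon$.*

Theorem 3 also constrains greedy fitting. If rotated channels are added to a fit of $f_\star$ one at a time, each with its least-squares coefficient, the error exceeds $1/(F\log^{1.01}F)$ for infinitely many $F$ (Corollary A.4). For such fits, the $1/F$ barrier of [1] survives unlimited rotations up to a logarithmic factor.

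## 4. A Staircase That No Frame Fits

This section sketches Theorem 3. The proofs are in Appendix A.

### 4.1 Where the Square Root Comes From

By duality, it suffices to test the image against functions $\Phi$ whose operator norm is at most one in every frame. After smoothing, such a $\Phi$ has bounded energy on every line. Averaging over the lines through a point $p$ then bounds $\int\Phi(q)^2/|p-q|\,dq$.

A connected curve contributes to this kernel at every scale. At the $k$-th dyadic scale, the energy of $\Phi$ near the curve is therefore $k$ times smaller than a single frame would allow. That scale costs $k^{-1/2}$, and $L$ scales cost $\sqrt L$.

### 4.2 Changing Slope With Scale

To match this bound, we start from a line of slope one and add $J$ successively finer sawtooth waves. Each lowers the slope by $1/(2J)$ and inserts upward jumps. The graph stays monotone, so its length stays bounded, but any frame is aligned with it at only a few of the $J$ scales.

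The main difficulty is that one line might cross the graph very often, which would let one channel serve many pieces of it. We give the sawtooth an independent random phase on each piece. The crossings are then dominated by a slowly growing branching process, which we control for all lines at once.

## 5. Conclusion

In the planar linear model, learned rotations gain one power of the channel count on mixtures of rank-one objects. On images of bounded variation they take the square root of the nuclear norm, up to a factor $\log^4L$.

Several questions remain. We do not remove that factor, or determine the worst case of $W_T$ for every $T>\sqrt L$. On $\mathcal B$ we prove the channel lower bound $F^{-2}$ without a matching upper bound. Our norm bounds do not exclude a small number of large channels that cancel. Nonlinear decoders and three-dimensional volumes are outside our analysis.

## Appendix A. Proofs for Section 3

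**Notation.** The letters $c,C$ denote positive absolute constants that may change between lines. "Small" and "large" refer to absolute thresholds. Logarithms are natural, and $|X|$ is Lebesgue measure. We write $G_r$ for the planar Gaussian density of covariance $r^2I$, and $\Phi_r=\Phi*G_r$. An *axis* of a frame is a unit vector along one of its two coordinate directions.

**Problem setup.** For $\Phi\in L^2(\mathbb R^2)$, let $\|\Phi\|_\Theta$ be the supremum of $\langle\Phi,g\rangle$ over unit-norm channels with angles in $\Theta$. For a single angle we write $\|\Phi\|_\theta$. Pairing an approximation with $\Phi\ne0$ gives
$$W_\Theta(f,\varepsilon)\ge\frac{\langle f,\Phi\rangle-\sqrt\varepsilon\,\|\Phi\|}{\|\Phi\|_\Theta}.\tag{A.1}$$

Suppose $\mu\ge0$ has integral at most $a$ along every line parallel to one axis of the frame $\theta$, and at most $b$ along every line parallel to the other. Schur's test gives
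$$\|\mu\|_\theta\le\sqrt{ab}.\tag{A.2}$$

Finally, let $d(q)$ be the distance from $q$ to an arc of length $a\ge r$. The set $\{d\le z\}$ has area at most $Cz(a+z)$, so
$$\int(1+d/r)\,e^{-d/r}\,dq\le Car.\tag{A.3}$$

### A.1 Proofs for Theorem 1

**Theorem A.1.** *For every $F\ge1$,*
$$cF^{-2}\le\sup_{\mathcal M}e_F\le CF^{-2}\qquad\text{and}\qquad\sup_{\mathcal B}e_F\ge cF^{-2}.$$

*Proof.* **Upper bound.** Taking $h=2$ shows that a profile has $\|u\|^2\le2$. A channel $a$ built from profiles is therefore supported in $[-2,2]^2$ and satisfies $\|a(\cdot+h)-a\|^2\le16|h|$.

Let $Q$ average over the cells of an $F\times F$ grid on $[-2,2]^2$. The variance on a cell is half the mean squared difference between two of its points, so $\|a-Qa\|^2\le C/F$. Every function in the range of $Q$ is a sum of $F$ channels.

By continuity we may assume $f=\mathbb Ea$ for a finitely supported random channel $a$ of this kind. Let $\bar a$ be the mean of $F$ independent copies, and put $g=\bar a+Q(f-\bar a)$. Then $g$ has at most $2F$ channels, and
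$$\mathbb E\|f-g\|^2=\mathbb E\|(I-Q)(f-\bar a)\|^2\le F^{-1}\,\mathbb E\|a-Qa\|^2\le CF^{-2}.$$
Monotonicity in $F$ and $e_1(f)\le4$ complete the bound.

**Lower bound.** The function $f$ of Lemma A.1 below lies in $\mathcal B$. It remains to show $cf\in\mathcal M$.

Put $\nu_\theta=(\cos\theta,\sin\theta)$. Fourier inversion in polar coordinates gives
$$f(p)=\int_0^\pi f_\theta(\langle p,\nu_\theta\rangle)\,d\theta,\qquad f_\theta(s)=\frac1{4\pi^2}\int_{\mathbb R}|z|\,\hat f(z\nu_\theta)e^{isz}\,dz .$$
By Plancherel, $\int_0^\pi\|f_\theta\|_{H^{1/2}}^2\,d\theta\le C\|f\|_{H^1}^2\le C$.

Let $\omega$ be smooth and radial, equal to $1$ for $|p|\le1/2$ and to $0$ for $|p|\ge3/4$. Let $\chi$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-3/4,3/4]$. Put $\chi_a(x)=\chi(x)\cos(\pi ax)$. A cosine series gives $\omega=\sum_{a,b\ge0}c_{ab}\,\chi_a\otimes\chi_b$ with rapidly decaying coefficients. Since $\omega$ is radial, this expansion holds in every frame. Hence
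$$f=\omega f=\int_0^\pi\sum_{a,b}c_{ab}\,\big((\chi_af_\theta)\otimes\chi_b\big)\circ\tau_{-\theta}\,d\theta .$$

Every $u$ satisfies $\|u(\cdot+h)-u\|^2\le C|h|\|u\|_{H^{1/2}}^2$. So $\chi_af_\theta$ is a profile times a scalar of size at most $C(1+a)\|f_\theta\|_{H^{1/2}}$, and $\chi_b$ is a profile times at most $C(1+b)$. The total weight in the last display is at most $C$. Since $\mathcal M$ is closed, convex and symmetric, $cf\in\mathcal M$. ∎

*Remark.* The approximation $Qf$ gives error $C/F$ on $\mathcal M$ in one fixed frame. The turned square has singular values $4/(\pi(2k-1))$, $k\ge1$ [1, Lemma D.1], which gives the matching lower bound for that frame.

#### A.1.1 Supporting Results

**Lemma A.1.** *For every $F\ge1$ there is a smooth $1$-Lipschitz $f$, supported in $[0,1/4]^2$, with $e_F(f)\ge cF^{-2}$.*

*Proof.* Fix a smooth $b$ supported in $(0,1/4)^2$ with $\|b\|=1$. The functions $b_k(p)=Nb(Np-k/4)$, for $k\in\{0,\dots,N-1\}^2$, have disjoint supports and unit norm. For a sign vector $\sigma$, put $f_\sigma=\sum_k\sigma_kb_k$. Then $\|f_\sigma\|^2=N^2$ and $|\nabla f_\sigma|\le CN^2$.

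The operator $H=-N^{-1}\Delta+N|p|^2$ has an orthonormal eigenbasis of scaled Hermite functions $h_i\otimes h_j$, with eigenvalues $2(i+j+1)$. Let $\Pi$ project onto those with $i+j\le D$. Since $\langle Hf_\sigma,f_\sigma\rangle\le CN^3$, taking $D=\lceil C_1N\rceil$ with $C_1$ large gives $\|f_\sigma-\Pi f_\sigma\|^2\le N^2/200$.

Suppose $g$ has $F$ channels and $\|f_\sigma-g\|^2\le N^2/200$. Then $\|f_\sigma-\Pi g\|^2\le N^2/100$. By Bessel's inequality, $\langle\Pi g,b_k\rangle$ has sign $\sigma_k$ for all but $N^2/100$ indices.

We now count the possible sign vectors. The range of $\Pi$ consists of $e^{-N|p|^2/2}$ times the polynomials of degree at most $D$. Thus $\Pi$ commutes with rotations, and $\tau_\theta$ acts on its range by a matrix of trigonometric polynomials of degree at most $D$. Also, $\Pi(u\otimes v)$ is bilinear in the first $D+1$ Hermite coefficients of $u$ and of $v$.

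For each channel, treat these coefficients and the numbers $\cos j\theta,\sin j\theta$ ($1\le j\le D$) as free variables. The $N^2$ numbers $\langle\Pi g,b_k\rangle$ are then fixed polynomials of degree at most three in $m=F(4D+2)$ variables.

Warren's theorem [12] states that $n\ge m$ real polynomials of degree at most $d$ in $m$ variables take at most $(8edn/m)^m$ sign vectors in $\{-,0,+\}^n$. Choose $N=\lceil C_2F\rceil$ with $C_2$ large. Then $m/N^2$ is small, and there are at most $2^{N^2/2}$ sign vectors. Each is within Hamming distance $N^2/100$ of fewer than $2^{N^2/2}$ vectors $\sigma$. So some $\sigma$ has $e_F(f_\sigma)\ge N^2/200$. Take $f=f_\sigma/(CN^2)$. ∎

### A.2 Proofs for Theorem 2

This subsection and the next use two results from Section A.4. Lemma A.5 reduces upper bounds to estimates along one curve, and Lemma A.6 builds test functions for (A.1).

**Theorem A.2.** *Let $\varepsilon$ be small.*

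1. *If $1\le T\le\sqrt L$ and $\Theta=\{\pi j/(2T):0\le j<T\}$, then $W_\Theta(f,\varepsilon)\le CL/\sqrt T$ for all $f\in\mathcal B$.*
2. *If $1\le T\le\varepsilon^{-1/6}$ and $P$ is a centered regular $16T$-gon of inradius one, then $W_T(\mathbf 1_P,\varepsilon)\ge cL/\sqrt T$.*

*Proof.* **Upper bound.** Take $\Phi,\gamma,\ell$ and $I(r)$ as in Lemma A.5. Cut $\gamma$ into $2^m$ arcs of length $a=2^{-m}\ell$, nested as $m$ varies. Let $h_\alpha$ be the largest distance from a point of the arc $\alpha$ to its chord, and let $H_m=\sum_\alpha h_\alpha$. We first show that
$$\sum_mH_m^2\le C\ell^2.\tag{A.4}$$

Let $\Delta_\alpha$ be the total length of the chords of the two halves $\alpha',\alpha''$, minus the length of the chord of $\alpha$. The sums $D_m=\sum_\alpha\Delta_\alpha$ telescope, so $\sum_mD_m\le\ell$.

The midpoint of $\alpha$ lies on an ellipse whose foci are the endpoints of $\alpha$ and whose semiminor axis is at most $\sqrt{a\Delta_\alpha}$. It is therefore within that distance of the chord, and
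$$h_\alpha\le\sqrt{a\Delta_\alpha}+\max(h_{\alpha'},h_{\alpha''}).$$
Thus $A_m=(\sum_\alpha h_\alpha^2)^{1/2}$ satisfies $A_m\le\sqrt{2^{-m}\ell D_m}+A_{m+1}$. Also $A_m\to0$, because $h_\alpha\le a$. It follows that
$$H_m\le2^{m/2}A_m\le\sum_{i\ge0}2^{-i/2}\sqrt{\ell D_{m+i}},$$
and Young's inequality gives (A.4).

For a scale $r\le\ell/(2T)$, choose $m$ with $Tr\le a<2Tr$. Different scales give different $m$. Every chord makes an angle at most $\pi/(4T)$ with some axis. So $\alpha$ lies within $h_\alpha+2r$ of a line parallel to that axis. Writing $d_\alpha$ for the distance to $\alpha$ and integrating Lemma A.5(i) over parallel lines, we get
$$\int e^{-d_\alpha/r}\,\Phi_{r/2}^2\le C(h_\alpha+r)/r .$$
Now use $e^{-d/r}\le\sum_\alpha e^{-d_\alpha/r}$, then (A.3) and Cauchy–Schwarz:
$$I(r)\le C\sum_\alpha\sqrt{a(h_\alpha+r)}\le C\sqrt{\ell H_m}+C\ell/\sqrt T .$$

Each of the remaining $O(\log2T)$ scales has $I(r)\le C\ell$, by (A.3) and $|\Phi_{r/2}|\le C/r$. Hölder's inequality and (A.4) give
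$$\sum_rI(r)\le C\ell\big(L^{3/4}+L/\sqrt T+\log2T\big)\le C\ell L/\sqrt T .$$
Lemma A.5(ii) finishes part 1.

**Lower bound.** Fix $\Theta$ with $1\le|\Theta|\le T$. Consecutive normals of $P$ differ by the angle $\kappa=\pi/(8T)$. There are at most $4T$ axes, and each is at angle less than $\kappa/2$ from at most one normal. So at least $12T$ sides are *free*, meaning that their normal is at angle at least $\kappa/2$ from every axis. The axes are invariant under quarter turns, so the same holds for the tangent of a free side.

For each free side, use coordinates centered at its midpoint, with the side horizontal and $P$ below it. Apply Lemma A.6 in case (b), with
$$M=M_0,\qquad J=\Big\lfloor\frac{L}{4\log M}\Big\rfloor,\qquad\beta=\kappa/8,\qquad w=\kappa,$$
$$t=\beta\kappa M^{-J-1},\qquad\mu=\tfrac1{2t}\mathbf 1_{[-\kappa/8,\kappa/8]\times[-t,t]}.$$
Call the resulting function $\Phi^{\rm side}$.

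Every axis $\nu$ has $|\nu_1|,|\nu_2|\ge\sin(\kappa/2)\ge2\beta$. The integrals of $\mu$ in direction $\nu$ are at most $1/|\nu_2|$. By (A.2), $\|\mu\|_\theta\le|\nu_1\nu_2|^{-1/2}\le C\kappa^{-1/2}$ for the frame $\theta$ containing $\nu$. Lemma A.6(ii) gives $\|\Phi^{\rm side}\|_\Theta\le C\kappa^{-1/2}$.

Next we localize. Fix a smooth $\chi_0$ with values in $[0,1]$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. In the coordinates of each free side put $\chi(x,y)=\chi_0(x/\kappa)\chi_0(y/\kappa^2)$, and let $\Phi=\sum_{\rm free}\chi\,\Phi^{\rm side}$.

A channel times a sinusoid of unit amplitude is a sum of two channels of no larger norm, at the same angle. Since $\|\hat\chi\|_{L^1}\le C$, multiplication by $\chi$ increases $\|\cdot\|_\Theta$ by at most a constant factor.

The cutoffs are supported in boxes of diameter at most $2\kappa$, with centers at least $\kappa/2$ apart. These boxes lie within $\kappa^2$ of the inscribed circle. A line meets that annulus in at most two segments of length at most $4\kappa$, so it meets $O(1)$ boxes. The projections of the boxes onto any axis therefore have bounded overlap. Restricting the two factors of a channel to these projections and applying Cauchy–Schwarz gives
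$$\|\Phi\|_\Theta\le C\kappa^{-1/2}.$$

For $h=\chi\mathbf 1_P$, every point of the support of $\mu$ is clean at every level, in the sense of Lemma A.6. Indeed, the windows in that definition lie in $\{|x|\le\kappa/4,\ |y|\le\kappa^2/4\}$, and $t\le\beta w_j/M$. Hence
$$\langle\mathbf 1_P,\Phi\rangle\ge12T\cdot J\kappa/8\ge J/2 .$$
Finally, $\|\Phi\|\le CJT^{3/2}M^{J/2}\le CJ\varepsilon^{-3/8}$. For small $\varepsilon$, (A.1) gives $W_\Theta(\mathbf 1_P,\varepsilon)\ge cJ\sqrt\kappa\ge cL/\sqrt T$. ∎

### A.3 Proofs for Theorem 3

**Theorem A.3.**

1. *For small $\varepsilon$, every $f\in\mathcal B$ has $W_\infty(f,\varepsilon)\le C\sqrt L$.*
2. *There are $x_\infty\le1$ and a nondecreasing step function $S:[0,x_\infty)\to[-1,1]$, with steps accumulating only at $x_\infty$, such that the indicator $f_\star$ of $\{0\le x<x_\infty,\ -1\le y\le S(x)\}$ satisfies*
$$W_\infty(f_\star,\varepsilon)\ge c\sqrt L/\log^4L\qquad\text{for all small }\varepsilon.$$

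The region in part 2 has perimeter at most $6$, so $f_\star\in\mathcal B$.

*Proof.* **Upper bound.** Take $\Phi,\gamma,\ell,d$ and $I(r)$ as in Lemma A.5, with $\Theta=\mathbb R$. Part (i) of that lemma now applies to every line. Polar coordinates about any point $p$ give
$$\int\frac{\Phi_{r/2}(q)^2}{|p-q|}\,dq\le\frac Cr .$$
Integrate this over $p\in\gamma$ with respect to arclength. With $V(q)=\int_\gamma|p-q|^{-1}ds(p)$, we obtain $\int V\Phi_{r/2}^2\le C\ell/r$.

Parametrize $\gamma$ by arclength from a point nearest to $q$. Then
$$V(q)\ge\int_0^\ell\frac{ds}{d(q)+s}=\log\Big(1+\frac\ell{d(q)}\Big)\ge\frac{\log(1+\ell/r)}{1+d(q)/r},$$
where the last step uses concavity of the logarithm. Cauchy–Schwarz and (A.3) give
$$I(r)^2\le\int\frac{e^{-2d/r}}{V}\cdot\int V\Phi_{r/2}^2\le\frac{C\ell^2}{\log(1+\ell/r)} .$$
The ratios $\ell/r$ exceed one and double from scale to scale. Hence $\sum_rI(r)\le C\ell\sum_{k\le CL}k^{-1/2}\le C\ell\sqrt L$, and Lemma A.5(ii) applies.

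**Lower bound.** Fix a large $m_0$. For $m\ge m_0$, let $S_m$ be the step function of Lemma A.2 below with $J=2^m$. Put
$$\lambda_m=m^{-2},\qquad x_m=2\sum_{m_0\le i<m}\lambda_i,\qquad x_\infty=\lim_m x_m\le1 .$$
On $[x_m,x_m+\lambda_m)$ define $S(x)=x_m+\lambda_mS_m((x-x_m)/\lambda_m)$, and keep $S$ constant across the gap that follows. Since $|S_m(x)-x|\le1/4$, the function $S$ is nondecreasing.

The image $h(p)=f_\star((x_m,x_m)+\lambda_mp)$ satisfies the hypothesis of Lemma A.2. Translations and dilations map channels to channels, so
$$W_\infty(f_\star,\varepsilon)=\lambda_m\,W_\infty(h,\varepsilon/\lambda_m^2).$$
Given a small $\varepsilon$, choose $m$ with $2^m\le L/(10\log L)<2^{m+1}$. Then $M=\lceil\log J\rceil\le m\le2\log L$, and $\varepsilon/\lambda_m^2\le M^{-2J}$. Lemma A.2 gives
$$W_\infty(f_\star,\varepsilon)\ge c\,m^{-2}\sqrt{2^m/m^3}\ge c\sqrt L/\log^4L.\qquad∎$$

**Corollary A.4.** *Let $g_1,g_2,\dots$ be channels at any angles, with each $g_c$ orthogonal to $f_\star-g_1-\dots-g_c$. Put $E_F=\|f_\star-g_1-\dots-g_F\|^2$. Then $\limsup_F E_F\,F(\log F)^{1+\eta}=\infty$ for every $\eta>0$.*

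*Proof.* We may assume $\eta<1$. Orthogonality gives $\|g_c\|^2=E_{c-1}-E_c$. If the limit superior were finite, then
$$\sum_{2^k<c\le2^{k+1}}\|g_c\|\le\sqrt{2^kE_{2^k}}=O(k^{-(1+\eta)/2}).$$
This would give $W_\infty(f_\star,2^{-k})=O(k^{(1-\eta)/2})$, contradicting Theorem A.3. ∎

#### A.3.1 Supporting Results

Let $J$ be a large integer, and put
$$M=\lceil\log J\rceil,\quad\beta=\frac1{2J},\quad\ell_j=M^{-j},\quad s_j=1-j\beta,\quad t=\tfrac12\beta\ell_{J+1}.$$

**The random graph.** The only *piece* of level $0$ is $[0,1)$, and $\phi_0(x)=x$. For $j<J$, draw an independent uniform phase $\omega_I\in[0,1)$ for each piece $I$ of level $j$. On $I$ set
$$\phi_{j+1}(x)=\phi_j(x)+\beta\ell_{j+1}\Big(\tfrac12-\{x/\ell_{j+1}+\omega_I\}\Big),$$
where braces denote the fractional part. The new discontinuities inside $I$ are the *cuts* of level $j+1$. They divide $I$ into half-open pieces of level $j+1$. Write $\phi=\phi_J$. Every outcome has the following properties.

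- **(S1)** A piece of level $j$ has length at most $\ell_j$, and $\phi_j$ is affine on it with slope $s_j$.
- **(S2)** A piece of level $k$ contains at most $2M^i$ pieces of level $k+i$. This follows by induction, since their number obeys $n_{i+1}\le M^{i+1}+2n_i$.
- **(S3)** For $j'\ge j$, we have $|\phi_{j'}-\phi_j|\le\beta\ell_{j+1}$.
- **(S4)** At a cut of level $i\le j$, the function $\phi_j$ jumps upward by at least $\beta\ell_i-2\beta\ell_{i+1}\ge\beta\ell_i/2$. In particular, $\phi(x)-x/2$ is nondecreasing.

**Lemma A.2.** *There is a nondecreasing step function $S$ on $[0,1)$, with finitely many steps and $|S(x)-x|\le1/4$, that has the following property. If $h\in L^2$ takes values in $[0,1]$ and equals $\mathbf 1_{y\le S(x)}$ on $\{0\le x<1,\ |y-x|\le1\}$, then*
$$W_\infty(h,\varepsilon)\ge c\sqrt{J/M^3}\qquad\text{for all }\varepsilon\le M^{-2J}.$$

*Proof.* Take $\phi$, $X$ and $\mu$ from Lemma A.3, and put $S=t\lfloor\phi/t\rfloor$. One axis of every frame is vertical or has nonpositive slope. So (A.2) gives $\|\mu\|_{\mathbb R}\le C\sqrt{M^3J}$.

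Apply Lemma A.6 in case (a), with $w=M^{-1/2}$. Since $\|\mu\|\le(2t)^{-1/2}$, the resulting $\Phi$ satisfies
$$\|\Phi\|_{\mathbb R}\le C\sqrt{M^3J},\qquad\|\Phi\|\le CJ\sqrt{JM^{J+1}}\le JM^J/5 .$$

Fix $1\le j\le J$ and a point $p=(x,y)$ with $\mu(p)>0$. Suppose $x$ is farther than $M^{1/4}w_j=M^{-1/4}\ell_j$ from both ends of its level-$j$ piece. By (S2), the other values of $x$ have measure at most $4M^{-1/4}$, so they carry at most a fraction $5M^{-1/4}$ of $\mu$.

For $|\alpha|,|\zeta|\le M^{1/4}$, the point $p+w_j(\alpha,s_j\alpha+\beta\zeta)$ lies over the same piece and in the strip where $h$ is prescribed. By (S1) and (S3), its height above the graph of $S$ differs from $\beta w_j\zeta$ by at most
$$2t+2\beta\ell_{j+1}\le3\beta w_jM^{-1/2}<\beta w_jM^{-1/4}.$$
So $p$ is clean at level $j$. Lemma A.6(iii) gives $\langle h,\Phi\rangle\ge J|X|/2\ge2J/5$, and (A.1) completes the proof. ∎

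For an affine function $\Lambda$, let $A(\Lambda)=\{x\in[0,1):|\phi(x)-\Lambda(x)|\le t\}$. Put $C_0=10e^8$. Call a piece $I$ of level $k$ *good* if
$$|A(\Lambda)\cap I|\le C_0M^3\ell_{J+1}\quad\text{for every }\Lambda\text{ with slope in }[s_k-\beta,\,22],$$
and *bad* otherwise.

**Lemma A.3.** *There are an outcome $\phi$ and a set $X\subset[0,1)$ with $|X|\ge4/5$ such that*
$$\mu(x,y)=\tfrac1{2t}\,\mathbf 1_{x\in X}\,\mathbf 1_{|y-\phi(x)|\le t}$$
*has integral at most $CM^3J$ along every line. Along vertical lines and lines of nonpositive slope, its integral is at most $2$.*

*Proof.* By Lemma A.4, the expected total length of the bad pieces of all levels is at most $(J+1)J^{-2}\le1/10$. Fix an outcome in which it is at most $1/10$.

Let $X$ consist of the points that lie in no bad piece and are at distance at least $\beta\ell_i/20$ from every cut of level $i$, for all $i$. By (S2), the second condition removes measure at most $J\beta/5=1/10$. So $|X|\ge4/5$.

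The function $\phi$ is $21$-Lipschitz on $X$. This is clear for two points in the same level-$J$ piece. Otherwise, let $i$ be the smallest level of a cut between $x<x'$. Then $x'-x\ge\beta\ell_i/10$, and both points lie in one piece of level $i-1$. By (S3),
$$0\le\phi(x')-\phi(x)\le(x'-x)+2\beta\ell_i\le21(x'-x).$$

Vertical lines have integral at most $1$. Along the graph of $\Lambda$, of slope $s$, the integral is $\sqrt{1+s^2}\,|A(\Lambda)\cap X|/(2t)$. There are three cases.

*Case $s\le1/2-\beta$.* By (S4), $|A(\Lambda)|\le2t/(1/2-s)$. The integral is at most $2$ when $s\le0$, and at most $CJ$ otherwise.

*Case $s\ge22$.* The Lipschitz bound gives $|A(\Lambda)\cap X|\le2t/(s-21)$. The integral is at most $23$.

*Case $1/2-\beta<s<22$.* Let $k\le J$ be the largest index with $s_k\ge s$, or $k=0$ if there is none. Then $s\ge s_k-\beta$.

We claim that $A(\Lambda)$ lies in one piece of level $k$. This is trivial for $k=0$. For $k\ge1$, the function $\phi_k-\Lambda$ is nondecreasing and jumps by at least $\beta\ell_k/2$ between pieces. On $A(\Lambda)$ its absolute value is at most $2\beta\ell_{k+1}$, by (S3). Since $M>8$, the claim follows.

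If that piece is bad, it misses $X$. If it is good, the integral is at most $CM^3\ell_{J+1}/t\le CM^3J$. ∎

**Lemma A.4.** *Conditionally on the construction through level $k$, each piece $I$ of level $k$ is bad with probability at most $J^{-2}$.*

*Proof.* Put $n=J-k$. If $n\le2$, then $|I|\le M^3\ell_{J+1}$ and $I$ is good. Assume $n\ge3$, and let $x_0$ be the left endpoint of $I$. We need only consider $\Lambda$ with slope in $[s_k-\beta,22]$ and $|\Lambda(x_0)-\phi_k(x_0)|\le23\ell_k$, since for other intercepts $A(\Lambda)$ misses $I$.

**Nets of lines.** For $3\le i\le n$, define $\Lambda_i$ by rounding $\Lambda(x_0)$ down to a multiple of $\beta\ell_{k+i+2}$, and rounding the slope down to a multiple of $\beta M^{-i-2}$. Then $\Lambda_i$ determines $\Lambda_m$ for $m\le i$, and on $I$,
$$0\le\Lambda-\Lambda_i\le2\beta\ell_{k+i+2},\qquad\Lambda_i\le\Lambda_{i+1}.$$
The slope of $\Lambda_i$ is still at least $s_k-\beta$, which is a multiple of $\beta$. Since $J\le e^M$ and $M$ is large, the number of possible $\Lambda_i$ is at most $(100JM^{i+2})^2\le e^{2Mi}$.

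**Nested bands.** Put $\eta_i=\frac12\beta\ell_{k+i+1}(1+6/M)$ and
$$B_i=\{x\in I:|\phi_{k+i}(x)-\Lambda_i(x)|\le\eta_i\}.$$
For $M\ge6$ we have
$$\eta_{i+1}+\tfrac12\beta\ell_{k+i+1}+2\beta\ell_{k+i+2}\le\eta_i,\qquad t+2\beta\ell_{J+2}\le\eta_n .$$
Hence $B_{i+1}\subset B_i$ and $A(\Lambda)\cap I\subset B_n$.

On a piece of level $k+i$, the function $\Lambda_i-\phi_{k+i}$ has slope at least $(i-1)\beta$. So $B_i$ meets the piece in an interval of length at most $p_i\ell_{k+i+1}$, where
$$p_i=\frac{1+6/M}{i-1}<1 .$$

**Branching.** Let $Z_i$ count the pieces of level $k+i$ that meet $B_i$. For $i<n$, let $N_i$ count the cuts of level $k+i+1$ in $B_i$. Then $Z_3\le2M^3$ and $Z_{i+1}\le Z_i+N_i$.

Fix the line and condition on the construction through level $k+i$. Different pieces receive independent phases, so $N_i$ is a sum of $Z_i$ independent indicators, each of mean at most $p_i$. With $\Gamma=1+8/M$, this gives
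$$\mathbb E\,e^{N_i/M}\le\exp\big((e^{1/M}-1)p_iZ_i\big)\le\exp\Big(\frac{\Gamma Z_i}{M(i-1)}\Big).$$

For each possible $\Lambda_i$, the variable
$$\exp\Big(\frac1M\sum_{m=3}^{i-1}\Big(N_m-\frac{\Gamma Z_m}{m-1}\Big)\Big)$$
therefore has mean at most one. It exceeds $e^{3Mi}$ with probability at most $e^{-3Mi}$. A union bound over $i$ and $\Lambda_i$ has total probability at most $\sum_{i\ge3}e^{-Mi}\le J^{-2}$. Outside this event, for every line and every $3\le i\le n$,
$$Z_i\le R_i:=2M^3+3M^2i+\Gamma\sum_{m=3}^{i-1}\frac{Z_m}{m-1}.$$

**Solving the recursion.** Put $\rho_i=R_i/(i-1)$. Then $\rho_3\le2M^3$, and $R_{i+1}\le R_i+\Gamma\rho_i+3M^2$. Dividing by $i$ gives
$$\rho_{i+1}\le\Big(1+\frac8{Mi}\Big)\rho_i+\frac{3M^2}i .$$
Since $\sum_{i=3}^J1/i\le\log J\le M$, we get $\rho_n\le5e^8M^3$. Finally,
$$|A(\Lambda)\cap I|\le|B_n|\le Z_np_n\ell_{J+1}\le2\rho_n\ell_{J+1}\le C_0M^3\ell_{J+1}.\qquad∎$$

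### A.4 Auxiliary Results

**Lemma A.5.** *Let $\Theta\ne\emptyset$, let $\varepsilon$ be small, and put $\delta=c_0\varepsilon$ for a small absolute constant $c_0$.*

*(i) If $\|\Phi\|_\Theta\le1$, then $|\Phi_r|\le C/r$. Moreover, $\Phi_r^2$ has integral at most $C/r$ along every line parallel to an axis of a frame in $\Theta$.*

*(ii) For such a $\Phi$ and a smooth Jordan curve $\gamma$ of length $\ell\in(\delta,1/\delta)$, let $d$ be the distance to $\gamma$ and put*
$$I(r)=\int e^{-d(q)/r}\,|\Phi_{r/2}(q)|\,dq .$$
*Suppose that $\sum_rI(r)\le A\ell$ for all such $\Phi$ and $\gamma$, where the sum is over the $O(L)$ scales $r=2^k\delta<\ell$, $k\ge0$. Then $W_\Theta(f,\varepsilon)\le C(1+A)$ for every $f\in\mathcal B$.*

*Proof.* (i) In every frame, $G_r=\varphi\otimes\varphi$ with $\|\varphi\|_{L^1}=1$ and $\|\varphi\|^2\le C/r$. This gives the first bound. In a frame from $\Theta$, for every $u$ and $y$,
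$$\int\Phi_r(x,y)u(x)\,dx=\langle\Phi,(u*\varphi)\otimes\varphi(\cdot-y)\rangle\le\|u\|\,\|\varphi\| .$$
Taking the supremum over $u$ gives the second bound. The other axis is symmetric.

(ii) We have $\|f-f*G_\delta\|^2\le2\|f-f*G_\delta\|_{L^1}\le C\delta\le\varepsilon/4$. It suffices to show that
$$\langle f,\Phi_\delta\rangle\le C(1+A)\qquad\text{whenever }\|\Phi\|_\Theta\le1 .$$
Indeed, Hahn–Banach then places $f*G_\delta$ in $C(1+A)$ times the closed convex hull of the unit channels with angles in $\Theta$.

Mollification does not increase total variation, so we may assume that $f$ is smooth and supported in $[-3,3]^2$. By Sard's theorem, almost every level set is a finite union of disjoint smooth Jordan curves. The indicator of $\{f>z\}$ for $z>0$, or of $\{f<z\}$ for $z<0$, is a signed sum of the indicators of their interiors. By the coarea formula, it is enough to prove
$$|\langle\mathbf 1_E,\Phi_\delta\rangle|\le C(1+A)\ell$$
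when $E\subset[-3,3]^2$ is the interior of one curve $\gamma$ of length $\ell$.

Since $|E|\le\min(\ell^2,36)$, part (i) settles the cases $\ell\le\delta$ and $\ell\ge1/\delta$. Otherwise write
$$\Phi_\delta=\Phi_R+\sum_r(\Phi_r-\Phi_{2r}),\qquad\ell\le R<2\ell .$$
The first term contributes at most $C\ell$.

For the other terms, $\Phi_r-\Phi_{2r}=K_r*\Phi_{r/2}$, where $K_r=G_{\sqrt3r/2}-G_{\sqrt{15}r/2}$ is even and has mean zero. The function $\mathbf 1_E$ is constant on the open disk of radius $d(q)$ about $q$. Therefore $|\mathbf 1_E*K_r(q)|\le Ce^{-d(q)/r}$, and the term at scale $r$ contributes at most $CI(r)$. ∎

For the last lemma, fix real even Schwartz functions $a,b$ with $\int a=1$ and $b(0)=1$. Choose them so that $\hat a$ is supported in $[-1,1]$ and $\hat b$ in $\{1\le|\eta|\le2\}$. Put $\Psi(x,y)=a(x)b'(y)$, so that $\int_{y<0}\Psi=1$.

**Lemma A.6.** *There is an absolute $M_0\ge100$ with the following property. Let $M\ge M_0$, $\beta,w>0$ and $w_j=wM^{-j}$. Let either (a) $s_j=1-j\beta$ for all $j$, or (b) $s_j=0$ for all $j$. For a nonnegative $\mu\in L^1\cap L^2$, put*
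$$\Psi_j(x,y)=\frac1{\beta w_j^2}\Psi\Big(\frac x{w_j},\frac{y-s_jx}{\beta w_j}\Big),\qquad\Phi=\sum_{j=1}^J\mu*\Psi_j .$$

*(i) $\|\Phi\|\le CJ\|\mu\|$.*

*(ii) $\|\Phi\|_\theta\le C\|\mu\|_\theta$. In case (a) this holds for every $\theta$. In case (b) it holds when both axes $\nu$ of the frame have $|\nu_2|\ge2\beta$.*

*(iii) Let $h\in L^2$ take values in $[0,1]$. Call $p$* clean at level $j$ *if*
$$h\big(p+w_j(\alpha,s_j\alpha+\beta\zeta)\big)=\mathbf 1_{\zeta<0}\quad\text{whenever }|\alpha|\le M^{1/4}\text{ and }M^{-1/4}\le|\zeta|\le M^{1/4}.$$
*If, for each $j$, the points that are not clean carry at most a fraction $5M^{-1/4}$ of $\mu$, then $\langle h,\Phi\rangle\ge\frac J2\int\mu$.*

*Proof.* We have $\|\Psi_j\|_{L^1}=\|\Psi\|_{L^1}$, which gives (i). Since translates of channels are channels, it also gives $\|\mu*\Psi_j\|_\theta\le C\|\mu\|_\theta$.

For (ii), note that $\hat\Psi_j(\xi,\eta)=\hat\Psi(w_j(\xi+s_j\eta),\beta w_j\eta)$. Put $R_j=1/(\beta w_j)$. The support of $\hat\Psi_j$ consists of points $\eta(-\sigma,1)$ with $R_j\le|\eta|\le2R_j$ and $|\sigma-s_j|\le\beta$.

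Fix an axis $\nu$ and put $d_j=|\nu_2-s_j\nu_1|$. Call $j$ *exceptional* if $d_j<2\beta|\nu_1|$. There are at most four exceptional indices in case (a), and none in case (b).

For any other $j$ we have $d_j>0$, and the projection of the support onto $\nu$ has absolute value in $[R_jd_j/2,\,3R_jd_j]$. If neither $j$ nor $j+n$ is exceptional, where $n\ge1$, then
$$d_j\le d_{j+n}+n\beta|\nu_1|\le(1+n/2)\,d_{j+n}.$$
Hence $R_{j+n}d_{j+n}\ge M^nR_jd_j/(1+n/2)>6R_jd_j$, and these intervals are disjoint.

Set aside the at most eight indices that are exceptional for either axis. They contribute at most $C\|\mu\|_\theta$. For the others, working in the frame $\theta$,
$$\langle\mu*\Psi_j,u\otimes v\rangle=\langle\mu*\Psi_j,u_j\otimes v_j\rangle,$$
where the $u_j$ are restrictions of $u$ to disjoint symmetric frequency bands, and likewise the $v_j$. Since $\sum_j\|u_j\|\|v_j\|\le\|u\|\|v\|$, part (ii) follows.

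For (iii), a change of variables gives
$$\langle h,\mu*\Psi_j\rangle=\int\mu(p)\iint h\big(p+w_j(\alpha,s_j\alpha+\beta\zeta)\big)\Psi(\alpha,\zeta)\,d\alpha\,d\zeta\,dp .$$
The inner integral is always at least $-\|\Psi\|_{L^1}$. At a clean point it differs from $1$ by at most the integral of $|\Psi|$ outside the window in the definition, which tends to zero as $M\to\infty$. For large $M_0$, each $j$ therefore contributes at least $\frac12\int\mu$. ∎
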